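\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{defin}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\centerline{\Large\bf On the multiplicities of eigenvalues}
\medskip
\centerline{\Large\bf in random labeled trees}
\vskip 1.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\textit{
We determine the law of the multiplicity of an arbitrary eigenvalue
$\lambda$ in a uniform random labeled tree on $n$ vertices. A closed form
and a generating function express it through one series, which counts the
trees having a nowhere vanishing eigenvector for $\lambda$. The height of
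the delta peak at $\lambda$ and the variance follow. For finitely many
eigenvalues with pairwise non-conjugate squares, we find an asymptotic
equivalent for the probability that the multiplicities take prescribed
values $k_1,\dots,k_d$. Subject to the parity constraint at the eigenvalue
$0$, it holds locally uniformly for $k/n$ in the whole interior of the convex
hull of its possible values. It remains valid when the multiplicities of
nonzero eigenvalues are small or zero.
}

\section{Introduction.}

Let $\mathcal T_n$ be the set of the $n^{n-2}$ labeled trees on $n$ vertices,
and let $\Prob_n$ and $\E_n$ refer to the uniform law on it. We write
$Z_\lambda(T)$ for the multiplicity of $\lambda$ in the spectrum of the
adjacency matrix of $T$. Bauer and Golinelli \cite{BG} found a closed form, a
generating function and an asymptotic expansion for the mean of $Z_0$. We pass
from the eigenvalue $0$ to all eigenvalues, and from the mean to the law.

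Every eigenvalue of a tree is a totally real algebraic integer, and Salez
\cite{S1} proved the converse. Fix such a number $\lambda$. A tree is
\textit{prime} if it has an eigenvector for $\lambda$ with no zero entry. Let
$R(y)$ be the exponential generating function of rooted labeled prime trees.
Then
$$f_{m,j}=\frac{m!}{j!}\,[y^m]R(y)^j$$
counts the forests on $m$ labeled vertices made of $j$ rooted prime trees. For
$\lambda=0$ the single vertex is the only prime tree, and $R(y)=y$. Throughout,
$0^0=1$.

Our first result is exact.

\begin{theo}\label{exact}
Let $\lambda$ be a totally real algebraic integer, and put
$z_n(u)=\sum_{T\in\mathcal T_n}u^{Z_\lambda(T)}$.

i) Closed form:
\begin{multline*}
z_n(u)=n^{n-2}+(u-1)\sum_{\substack{m+p+q=n,\ p,q\geq0\\ 1\leq j\leq m}}
\frac{n!\,f_{m,j}}{m!\,p!\,q!}\;\frac{n^{p-1}}{u^{p+q}}\,(up-n)\\
\times(up+uq-n)^{q-1}(up-p-q)^{j-1}.
\end{multline*}

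ii) Formal power series identity: if $\theta(y)$ is defined by
$\theta=ye^{\theta-R(y)}$ and $B=\theta\,(e^{uR}-1)/u$, then
$$\theta+(u-1)R+B=\sum_{n\geq1}\frac{z_n(u)}{(n-1)!}\left(ye^{-B}\right)^n.$$
\end{theo}

\begin{cor}\label{moments}
For such a $\lambda$, the equation $a=R\big(t\exp(-te^{-a})\big)$ has a
solution $a(t)$ analytic on $[0,1]$ with $a(0)=0$. The number $a_*=a(1)$ is the
smallest positive root of $a=R(\exp(-e^{-a}))$. Every cumulant of $Z_\lambda$,
divided by $n$, has an asymptotic expansion in powers of $1/n$. With
$G(t)=t\,(a(t)-1+e^{-a(t)})$,
\begin{align*}
\E_n(Z_\lambda)&=(a_*-1+e^{-a_*})\,n+a'(1)-\tfrac12G''(1)+O(1/n),\\
\operatorname{Var}_n(Z_\lambda)&=\big(a_*^2-G(1)-G'(1)^2\big)\,n+O(1),
\end{align*}
and both coefficients of $n$ are positive.
\end{cor}

Our second result concerns several eigenvalues at once. The characteristic
polynomial of a tree has integer coefficients and is even or odd. Hence
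$Z_\lambda=Z_{\lambda'}$ when $\lambda^2$ and $\lambda'^2$ are conjugate over
$\mathbb Q$, and $Z_0(T)$ has the parity of the number $|T|$ of vertices. We
therefore take $\lambda_1,\dots,\lambda_d$ with pairwise non-conjugate squares
and put $Z=(Z_{\lambda_1},\dots,Z_{\lambda_d})$. Let $\mathcal K$ be the convex
hull of the vectors $Z(T)/|T|$, where $T$ runs over all trees. Let
$$U=\{u\in[0,\infty)^d:\ u_i>0\text{ if }\lambda_i=0\},$$
and let $\mathcal D$ be the interior of $\mathcal K\cap U$ relative to $U$.

\begin{theo}\label{joint}
Let $\lambda_1,\dots,\lambda_d$ be totally real algebraic integers with
pairwise non-conjugate squares. Then $\mathcal K$ has non-empty interior in
$\R^d$, and there are real analytic functions $C>0$ and $\Psi$ on $\mathcal D$
such that, as $n\to\infty$,
$$\Prob_n(Z=k)=C(k/n)\,e^{n\Psi(k/n)}\prod_{i=1}^d\frac{n^{k_i}}{k_i!}\;
(1+o(1)).$$
This holds uniformly for integer vectors $k$ such that $k/n$ lies in a fixed
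compact subset of $\mathcal D$ and $k_i\equiv n \pmod 2$ if $\lambda_i=0$. On
compact subsets of the interior of $\mathcal K$, the $o(1)$ is $O(1/n)$.
\end{theo}

The functions $C$ and $\Psi$ are given in (\ref{eq:CPsi}). The faces $k_i=0$
are allowed for nonzero eigenvalues, which gives the following.

\begin{cor}\label{fixed}
If moreover no $\lambda_i$ is $0$, there are positive constants
$c,c_1,\dots,c_d$ and $\gamma<1$ such that, for all fixed integers $k_i\geq0$,
$$\Prob_n(Z=k)\sim c\,\gamma^n\prod_{i=1}^d\frac{(c_in)^{k_i}}{k_i!}.$$
\end{cor}

\begin{rem}
For $\lambda=0$, the total multiplicity studied in \cite{BG} is $z_n'(1)$. In
that case $ae^a=t$, and Corollary \ref{moments} returns the expansion
$(2x_*-1)n+x_*^2(x_*+2)/(x_*+1)^3+O(1/n)$ of \cite{BG}, where $x_*=e^{-x_*}$.
The law of $Z_0$ alone is known, because $(n+Z_0)/2$ is the independence
number. Its asymptotic normality is due to Pittel \cite{P}. See \cite{BKP} for
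simply generated trees and \cite{W} for an exact description of the law.
\end{rem}

\begin{rem}
For $\lambda\neq0$, Golinelli \cite{G} showed that there is a delta peak at
every tree eigenvalue. He estimated the heights by simulation and noted that no
formula was known for them. The convergence of the spectrum and its atoms are
treated in \cite{BES}. Salez \cite{S2} expressed the atoms of a unimodular
random tree through the geometry of the support of its eigenvectors. The word
``prime'' is taken from that paper, and the notion goes back to Neumaier
\cite{N}. Dadedzi and Wagner \cite{DW} proved a central limit theorem for
$Z_\lambda$ in recursive and binary increasing trees, and announced one for
simply generated trees (see also \cite{D}). We claim no novelty for asymptotic
normality. We know of no earlier exact law, or sharp estimate outside the
central range, for a nonzero eigenvalue.
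\end{rem}

\begin{rem}\label{range}
For $d=1$ and $\lambda\neq0$, one has $\mathcal D=[0,1/\tau)$, where $\tau$ is
the size of a smallest tree with eigenvalue $\lambda$. No multiplicity exceeds
$n/\tau$, and Theorem \ref{joint} covers all $0\leq k\leq(1/\tau-\varepsilon)n$.
For $\lambda=0$, one has $\mathcal D=(0,1)$. We do not treat the boundary
points of $\mathcal K$ that lie outside $\mathcal D$. Nor do we evaluate $R$ in
elementary terms when $\lambda\neq0$; each of its coefficients is obtained by a
finite computation.
\end{rem}

Section \ref{sec:defs} sets up the notation and Section \ref{sec:lemmas}
contains five lemmas. In Section \ref{sec:proofs} we obtain Theorem \ref{exact}
from the first two, and the asymptotic results by the saddle point method. The
main work is to show that the saddle point always lies inside the domain of
convergence (Lemma \ref{conv}), and that the multiplicities obey no hidden
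arithmetic relation (Lemmas \ref{interp} and \ref{bricks}). Appendix
\ref{app} compares the formulas with direct counts.

\section{Definitions.}\label{sec:defs}

We fix $\lambda_1,\dots,\lambda_d$ as in Theorem \ref{joint}; Theorem
\ref{exact} concerns the case $d=1$. If one of them is $0$, we take it to be
$\lambda_1$. We put $I=\{i:\lambda_i\neq0\}$, $Z_i=Z_{\lambda_i}$ and
$u^k=\prod u_i^{k_i}$.

\begin{defin}
For a forest $F$, we denote by $\chi_F(z)$ the characteristic polynomial of its
adjacency matrix, and we put $v(F)=(|F|,Z(F))\in\mathbb Z^{d+1}$. The forest is
\textit{clean} if $Z_i(F)=0$ for all $i\in I$.
\end{defin}

\begin{defin}
For a tree $T$ with root $o$, the vector $g(T)\in(\R\cup\{\infty\})^d$ lists
the values of the rational function $\chi_{T-o}/\chi_T$ at
$\lambda_1,\dots,\lambda_d$. For a forest $F$ of rooted trees, $\sigma(F)$ is
the sum of the vectors $g(T)$ over its components. Operations are
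coordinatewise, and any sum with an infinite term equals $\infty$. The vector
$\epsilon(\sigma)\in\{0,1\}^d$ marks the infinite coordinates of $\sigma$, and
$\boldsymbol\infty=(\infty,\dots,\infty)$. Finally,
$\varphi(\sigma)=(1/(\lambda_i-\sigma_i))_i$, with $1/0=\infty$ and
$1/\infty=0$.
\end{defin}

\begin{defin}
A vertex of a rooted tree is \textit{closed} if the subtree formed by this
vertex and its descendants has $g=(0,\dots,0)$. A \textit{piece} is a rooted
tree in which no vertex is closed, except perhaps the root. A \textit{brick} is
a piece whose root is closed.
\end{defin}

\begin{defin}
The \textit{series} of a class of rooted labeled trees, in the variable $x$, is
$\sum_T u^{Z(T)}x^{|T|}/|T|!$. We write $W(x,u)$ for the series of all rooted
trees, $w(x,u)$ for those with closed root, $N(y,u)$ for pieces and $B(y,u)$
for bricks. We put $A=y\,\partial_yN$. For $d=1$, this $B$ will turn out to be
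the one in Theorem \ref{exact}.
\end{defin}

\section{Five preparatory lemmas.}\label{sec:lemmas}

The first lemma takes the place of the expansion of $Z_0$ over subtrees used in
\cite{BG}. Its proof counts vectors over a finite field according to their
supports, a device familiar from weight enumerators and flow polynomials.

\begin{lem}\label{support}
Let $\omega=-1/(u-1)$. For every tree $T$,
$$u^{Z_\lambda(T)}=\sum_X(u-1)^{c(X)}\prod_{x\notin X}
\frac{1+(u-1)\,\omega^{d_X(x)}}{u}.$$
Here $X$ runs over the sets of vertices, possibly empty, that induce a forest
with prime components only; $c(X)$ is the number of components, and $d_X(x)$ is
the number of neighbors of $x$ in $X$.
\end{lem}

\begin{proof}
Let $\mathbf M$ be the adjacency matrix of a tree on $m$ vertices. Over any
field, the kernel of $\lambda-\mathbf M$ contains a nowhere vanishing vector
$\phi$ if and only if the determinant is zero and no principal minor of order
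$m-1$ is zero. Sufficiency is clear. For necessity, multiply
$\lambda-\mathbf M$ on both sides by $\operatorname{diag}(\phi)$. The result is
the Laplacian of the tree with edge weights $\phi_x\phi_{x'}$. By the
matrix-tree theorem, its principal minors of order $m-1$ equal the product of
these weights, which is not zero. In particular the kernel is then a line.

Now let $\mathbf M$ be the adjacency matrix of $T$. Take a prime number that
divides the norm of no nonzero minor of $\lambda-\mathbf M$, and reduce
$\mathbb Z[\lambda]$ modulo a maximal ideal containing it. The reduction
preserves the dimension of the kernel and the list of prime subtrees. Let $u$
be the size of the residue field. Infinitely many values of $u$ arise, so it
suffices to prove the identity for these.

The left side counts the vectors in the kernel. The restriction of such a
vector to a component of its support is a nowhere vanishing eigenvector, so the
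support is one of the sets $X$. Given $X$, there are $(u-1)^{c(X)}$ vectors
with support $X$ that satisfy the eigenvalue equation on $X$: one chooses a
nonzero scalar for each component. Choose these scalars uniformly at random.

The neighbors of a vertex $x\notin X$ lie in different components. The equation
at $x$ therefore says that a sum of $d_X(x)$ independent uniform nonzero
elements vanishes. By orthogonality of additive characters, this has
probability $(1+(u-1)\omega^{d_X(x)})/u$. By homogeneity, the probability is
unchanged if one term is fixed. The components of $X$ and the outside vertices
form a forest under adjacency, so the outside vertices can be ordered in such a
way that each touches at most one component touched by earlier ones. The
probabilities thus multiply.
\end{proof}

Part \textit{i)} of the next lemma is the classical recursion for the resolvent
of a tree; compare \cite{S2,DW}.

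\begin{lem}\label{cut}
i) If the rooted tree $T$ has forest of branches $F$, then
$g(T)=\varphi(\sigma(F))$ and
\begin{equation}\label{eq:rec}
Z(T)-\epsilon(g(T))=Z(F)-\epsilon(\sigma(F))=\min(Z(T),Z(F)).
\end{equation}

ii) Cutting the edge above each closed non-root vertex splits a rooted tree
into pieces, and $v$ is additive over these pieces. With $y=xe^{w}$, one has
$w=B(y,u)$ and $W=N(y,u)$. Moreover
\begin{equation}\label{eq:lag}
\E_n(u^Z)=\frac{n!}{n^n}\,[y^n]\,A(y,u)\,e^{nB(y,u)}.
\end{equation}
\end{lem}

\begin{proof}
The function $r_T=\chi_{T-o}/\chi_T$ is a diagonal entry of the resolvent of a
real symmetric matrix. Its poles are thus simple, with positive residues. The
Schur complement formula gives $1/r_T(z)=z-\sum r_{T'}(z)$, the sum running
over the branches, and no poles cancel in this sum. Hence
$g(T)=\varphi(\sigma(F))$. At $\lambda_i$, the function $r_T=\chi_F/\chi_T$ has
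a simple zero if $\sigma_i=\infty$, a simple pole if $\sigma_i=\lambda_i$, and
neither otherwise. This is (\ref{eq:rec}).

By \textit{i)}, $Z(T)$ is a sum over the vertices of $T$, the term of a vertex
depending only on the value of $\sigma$ on its branches. Removing or attaching
a branch with closed root changes none of these values. This proves additivity.
It also shows that a rooted tree is, in a unique way, a piece with a set of
trees with closed roots attached at each vertex. This gives the two functional
equations. As $y=xe^{B(y,u)}$, Lagrange inversion yields
$[x^n]W=n^{-1}[y^n]Ae^{nB}$, while $[x^n]W=n^{n-1}\E_n(u^Z)/n!$.
\end{proof}

The third lemma says that different eigenvalues can be controlled
independently.

\begin{lem}\label{interp}
For every $\xi\in\mathbb A=\prod_{i\in I}\mathbb Q(\lambda_i^2)$ there is a
clean rooted forest $F$ with $\sigma_i(F)=\lambda_i\xi_i$ for all $i\in I$.
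\end{lem}

\begin{rem}
For a single eigenvalue this is the main step of \cite{S1}. We adapt the
strategy of that paper to a product of fields: first show that the attainable
values form a group, then use integrality.
\end{rem}

\begin{proof}[Proof of Lemma \ref{interp}]
Let $\mathcal S$ be the set of those $\xi\in\mathbb A$ for which $F$ exists.
Put $\alpha=(\lambda_i^2)_{i\in I}$ and $\Phi(\xi)=1/(\alpha(1-\xi))$. The set
$\mathcal S$ contains $0$ and is stable under addition. Adding a root shows,
by Lemma \ref{cut}, that $\Phi(\xi)\in\mathcal S$ whenever $\xi\in\mathcal S$
and $1-\xi$ is invertible. Using all embeddings of all the factors, identify
$\mathbb A\otimes\R$ with $\R^r$. By our assumptions, the $r$ coordinates of
$\alpha$ are positive and distinct.

The set $\mathcal S$ contains $j/\alpha$ for all integers $j\geq0$, and
$\Phi(j/\alpha)=1/(\alpha-j)$ for large $j$. For real $c\geq0$ we have
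$\lfloor cj\rfloor/(\alpha-j)\to-c$. So the closure of $\mathcal S$ in $\R^r$
contains $j/\alpha-c$. It then contains
$\Phi(j/\alpha-c)=1/((1+c)\alpha-j)$, provided this is finite. Hence the closed
convex cone generated by $\mathcal S$ contains $1/(\alpha-z)$ for every real
$z>0$ that is not a coordinate of $\alpha$. Let $z$ tend to one coordinate,
from either side, and rescale. We obtain each basis vector of $\R^r$ with both
signs.

The convex cone generated by $\mathcal S$ is thus dense, hence equal to $\R^r$.
By Carath\'eodory's theorem, each element of $\mathbb A$ is a nonnegative
combination of linearly independent elements of $\mathcal S$, and the
coefficients are then rational. So
\begin{equation}\label{eq:mult}
\text{each element of $\mathbb A$ has a positive integer multiple in
$\mathcal S$.}
\end{equation}
If $\xi$ and $-m\xi$ are in $\mathcal S$, so is $-\xi=-m\xi+(m-1)\xi$.
Therefore $\mathcal S$ is a group.

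Suppose that $\xi\in\mathcal S$ has all coordinates less than $1$. The same is
then true of
$$\xi'=\Phi(\xi-1/\alpha)=\frac1{\alpha(1-\xi)+1},\qquad\text{and}\qquad
\Phi(\xi')=\frac{1+\Phi(\xi)}{\alpha}.$$
Iterating from $\xi=0$, we find $\alpha^{-1}+\dots+\alpha^{-j}\in\mathcal S$,
and so $\alpha^{-j}\in\mathcal S$, for all $j\geq1$. Since $\alpha$ is a root
of a monic integer polynomial, $1\in\mathcal S$.

Finally, let $\eta\in\mathbb A$ be invertible. By (\ref{eq:mult}), there is an
integer $m\geq1$ with $m/(\alpha\eta)\in\mathcal S$. Then
$\eta=m\,\Phi(1-m/(\alpha\eta))\in\mathcal S$. The invertible elements generate
the additive group $\mathbb A$.
\end{proof}

\begin{lem}\label{bricks}
i) For each $i\in I$ there is a brick with $Z_i=1$ and $Z_j=0$ for
$j\in I\setminus\{i\}$.

ii) The group generated by the vectors $v(T)$ of clean bricks contains
$(1,0,\dots,0)$ if $\lambda_1\neq0$. It contains $(1,1,0,\dots,0)$ and
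$(2,0,\dots,0)$ if $\lambda_1=0$.

iii) Let $I'\subset I$, and let $T$ be a tree such that $Z(T)$ vanishes on
$I'$. Then $Z(T)/|T|$ lies in the closed convex hull of the vectors
$Z(T')/|T'|$, where $T'$ runs over the bricks such that $Z(T')$ vanishes on
$I'$.
\end{lem}

\begin{proof}
Add a root to the forest given by Lemma \ref{interp} for $\xi=1$. The resulting
tree has $g_i=\infty$ and $Z_i=1$ for $i\in I$. Let $T_0$ be the rooted tree
whose two branches are this tree and a single vertex. A single vertex has
$g_1=\infty$ if $\lambda_1=0$. So $T_0$ has a closed root, and it is clean by
(\ref{eq:rec}).

Attach $m$ copies of any rooted tree $T$ to the root of $T_0$. The root stays
closed, and the new tree has vector $v(T_0)+m\,v(T)$. By Lemma \ref{cut},
\textit{this vector is a sum of vectors of bricks}.

Letting $m\to\infty$ proves \textit{iii)}. For \textit{i)}, take $m=1$, and
obtain $T$ by adding a root to the forest with $\xi_i=1$ and $\xi_j=0$ for
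$j\neq i$. For \textit{ii)}, the cases $m=0,1$ show that the group contains
$v(T)$ for every clean tree $T$. The single vertex is clean, and so is the star
with $l$ leaves for large $l$. Their kernels have dimensions $1$ and $l-1$,
which gives the stated vectors.
\end{proof}

The last lemma locates the saddle point. Its proof is a regeneration argument:
along a path, the recursion forgets its past at each closed vertex.

\begin{lem}\label{conv}
For each $u\in U$ there is a unique $y(u)>0$ at which $y\,\partial_yB(y,u)=1$.
The series $B$ and $N$ converge at a point all of whose coordinates are
strictly larger than those of $(y(u),u)$. For $u=(1,\dots,1)$ and $y=y(u)$, one
has $ye^{-B}=1/e$ and $N=1$.
\end{lem}

\begin{proof}
\textit{Step 1: an equation for all values of $g$.} Let $M$ be the countable
set of values of $\sigma$ on rooted forests. It contains the set
$M'=\varphi(M)$ of values of $g$. On $\ell^1(M)$, define a product by
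$$\delta_\sigma\,\delta_{\sigma'}
=u^{\epsilon(\sigma)+\epsilon(\sigma')-\epsilon(\sigma+\sigma')}\,
\delta_{\sigma+\sigma'}.$$
The exponents are $0$ or $1$. This product is bounded, commutative and
associative, has unit $\delta_0$, and depends polynomially on $u$. Define an
operator $L$ and a linear form $\pi$ by
$L\delta_\sigma=\delta_{\varphi(\sigma)}$ and
$\pi(\delta_\sigma)=u^{\epsilon(\sigma)}$. Note that
$\delta_{\boldsymbol\infty}h=\pi(h)\,\delta_{\boldsymbol\infty}$.

For a rooted forest, put $Z'(F)=Z(F)-\epsilon(\sigma(F))\geq0$ and
$[F]=u^{Z'(F)}\delta_{\sigma(F)}$. Disjoint union corresponds to the product.
By (\ref{eq:rec}), adding a root corresponds to $L$. Summing over rooted
labeled trees, we get
$$f(x):=\sum_T\frac{x^{|T|}}{|T|!}\,[T]=xL\,e^{f(x)}.$$
Let $\rho$ be the radius of convergence of $f$. It is positive because
$Z_i(T)\leq|T|$. Take $0<x<\rho$. The coefficient of $\delta_0$ in $f$ is $w$,
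and $w>0$ because clean bricks exist. So
$e^f=E+(w/x)\delta_{\boldsymbol\infty}$, where $E\geq0$ has no term in
$\delta_{\boldsymbol\infty}$. Define the positive operator $Jh=xL(Eh)$ on
$\ell^1(M')$. Then $f=w\delta_0+J\delta_0$, and $p=xf'(x)$ satisfies
$$p=f+Jp+w\,\pi(p)\,\delta_0.$$
Iteration gives $p\geq w\,\pi(p)\sum_jJ^j\delta_0$. As $0<\pi(p)<\infty$,
\begin{equation}\label{eq:renew}
w\sum_{j\geq0}\pi(J^j\delta_0)\leq1.
\end{equation}
In particular $w\leq1$, so $\rho$ is finite.

\smallskip
\textit{Step 2: the norm of $J^j$.} We claim that
\begin{equation}\label{eq:norm}
\|J^j\|\leq K\,\pi(J^{j+2}\delta_0)\qquad(j\geq1,\ \rho/2\leq x<\rho),
\end{equation}
with $K$ independent of $j$ and $x$. Call \textit{chain of length $j$} a
labeled tree $S$ with a marked path of $j$ vertices, from $b$ to $t$, such that
the forest hanging off each vertex of the path has
$\sigma\neq\boldsymbol\infty$. For a tree $T$ with root $o$, let $S\circ T$ be
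obtained by joining $o$ to $b$ and rooting at $t$. Expanding $J^j$ gives
\begin{align*}
\|J^j\delta_{g(T)}\|&=\sum_S\frac{x^{|S|}}{|S|!}\,u^{Z'(S\circ T)-Z'(T)},&
\pi(J^j\delta_0)&=\sum_S\frac{x^{|S|}}{|S|!}\,u^{Z(S)},
\end{align*}
both sums running over chains of length $j$.

Let $m_i$ be the least order of vanishing at $\lambda_i$ of $\chi_S$,
$\chi_{S-b}$, $\chi_{S-t}$ and $\chi_{S-b-t}$. The last polynomial is read as
$0$ if $b=t$. We have
\begin{align*}
\chi_{S\circ T}&=\chi_S\chi_T-\chi_{S-b}\chi_{T-o},&
\chi_{S\circ T-t}&=\chi_{S-t}\chi_T-\chi_{S-b-t}\chi_{T-o}.
\end{align*}
With (\ref{eq:rec}), this gives $Z_i'(S\circ T)-Z_i'(T)\geq m_i$. The
difference between the two sides is bounded, since deleting a vertex or an edge
changes a multiplicity by at most $2$. Hence
$u^{Z'(S\circ T)-Z'(T)}\leq K_1u^m$, even if some $u_i$ vanish.

Now extend the path by one vertex at each end, the new vertices carrying $l$
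and $l'$ leaves, where $0\leq l,l'\leq|I|$. This gives a chain $S^{l,l'}$ of
length $j+2$. Its characteristic polynomial is $z^{l+l'-2}$ times
$$(z^2-l)(z^2-l')\chi_S-z(z^2-l')\chi_{S-b}-z(z^2-l)\chi_{S-t}
+z^2\chi_{S-b-t}.$$
For $i\in I$, the coefficient of $(z-\lambda_i)^{m_i}$ here is a nonzero
polynomial in $(l,l')$, of degree at most $1$ in each variable. The product of
these $|I|$ polynomials cannot vanish on all of $\{0,\dots,|I|\}^2$. So for
some $l,l'$ we have $Z_i(S^{l,l'})=m_i$ for every $i\in I$. If $\lambda_1=0$,
then $Z_1(S^{l,l'})-m_1$ is bounded and $u_1>0$. In all cases
$u^m\leq K_2\sum_{l,l'}u^{Z(S^{l,l'})}$.

For fixed $l,l'$, the chain $S^{l,l'}$ determines $S$, and the extension
multiplies exponential generating functions by $x^{l+l'+2}/(l!\,l'!)$. Summing
over $S$ and taking the supremum over $T$ proves (\ref{eq:norm}).

By (\ref{eq:renew}) and (\ref{eq:norm}), $f=w\delta_0+J\delta_0$ stays bounded
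as $x\uparrow\rho$. By monotone convergence, $f$ converges at $x=\rho$ and both
inequalities persist there. So $\sum_j\|J^j\|<\infty$ at $x=\rho$.

\smallskip
\textit{Step 3: convergence beyond the critical point.} Let $Q(y,u)$ be the sum
of $y^{|T|}[T]/|T|!$ over the pieces that are not bricks. Let $L_0$ agree with
$L$, except that $L_0\delta_{\boldsymbol\infty}=0$. Then $Q$ is a fixed point
of the map $\Theta_{y,u}(h)=yL_0e^h$ on $\ell^1(M')$. The $m$-th iterate of $0$
is the part of $Q$ coming from trees of height less than $m$.

As in Lemma \ref{cut}, $f=w\delta_0+Q(xe^w,u)$. Hence $Q_*=Q(y_*,u)$ converges
for $y_*=\rho e^{w(\rho)}$. The derivative of $\Theta_{y_*,u}$ at $Q_*$ is
$$Dh=y_*L_0(e^{Q_*}h)=\rho L_0(e^{f(\rho)}h)=\rho L_0(Eh).$$
It is positive and dominated by $J$, so $\sum_j\|D^j\|<\infty$. In the
equivalent norm $\sum_j\|D^jh\|$, the operator $D$ is a strict contraction.
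Therefore $\Theta_{y_*,u}$ maps a small ball around $Q_*$ into a concentric
ball of smaller radius.

For $(y',u')$ slightly larger than $(y_*,u)$ in every coordinate,
$\Theta_{y',u'}$ still maps the first ball into itself. Its iterates of $Q_*$
are thus bounded. By monotonicity they dominate its iterates of $0$, so
$Q(y',u')$ converges. The series $N=\pi(yLe^Q)$ and $B\leq N$ then converge at
$(y',u')$ too.

\smallskip
\textit{Step 4: the saddle point.} For $x\leq\rho$ and $y=xe^w$ we have
$x=ye^{-B(y,u)}$. If $y_*\partial_yB(y_*,u)\neq1$, then $y$ extends
analytically in $x$ to a neighborhood of $\rho$. So does the sum of the
coordinates of $f=B(y,u)\delta_0+Q(y,u)$. But that sum is a power series with
nonnegative coefficients and radius $\rho$, which contradicts Pringsheim's
theorem. Thus $y(u)=y_*$ is a solution. It is unique because $y\,\partial_yB$
is increasing. For $u=(1,\dots,1)$, the sum of the coordinates of $f$ is
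$W=\sum n^{n-1}x^n/n!$, so $\rho=1/e$ and $W(\rho)=1$.
\end{proof}

\section{Main proofs.}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{exact}]
Sum Lemma \ref{support} over $T\in\mathcal T_n$. The empty set $X$ contributes
$n^{n-2}$. For the other terms, expand the product by coloring each vertex
outside $X$. A white vertex has weight $1/u$. A black vertex has weight
$(u-1)/u$, times $\omega$ for each of its edges to $X$.

Fix the $p$ white vertices, the $q$ black vertices, and the forest on $X$. Say
it has $j$ prime components, of sizes $m_1,\dots,m_j$ with sum $m$. Contract
each component to a node whose mass is its size, and give mass $1$ to the
colored vertices. The sum over $T$ becomes the total weight $\Sigma$ of the
spanning trees on these nodes. The weight of an edge is the product of the
masses of its ends, multiplied by $0$ between two components, by $\omega$
between a component and a black vertex, and by $1$ otherwise.

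Divide each row of the weighted Laplacian by the mass of its node. By the
matrix-tree theorem, the product of the eigenvalues of the resulting matrix,
with one eigenvalue $0$ omitted, is $n\Sigma/(m_1\cdots m_j)$. Consider the
vectors that are supported in one of the three classes (white, black,
components) and have mass-weighted sum zero. They are eigenvectors, with
respective eigenvalues $n$, $p+q+\omega m$ and $p+\omega q$. On vectors
constant on each class we get the analogous matrix for three nodes of masses
$p,q,m$. For those three nodes, the total weight of spanning trees divided by
the product of the masses is $p+\omega q+\omega m$. Hence
$$\Sigma=m_1\cdots m_j\;n^{p-1}(p+q+\omega m)^{q-1}(p+\omega q)^{j-1}
(p+\omega q+\omega m).$$
If $p=0<q$, $q=0<p$ or $p=q=0$, there are fewer classes, and the last ratio is
$\omega$, $1$ or $1/m$ respectively. The displayed formula remains correct in
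each case.

The sum of $m_1\cdots m_j$ over the forests is $f_{m,j}$. There are
$n!/(m!\,p!\,q!)$ ways to distribute the labels, and the remaining weight is
$(u-1)^{j+q}u^{-p-q}$. Using $j+q-1$ of the factors $u-1$ to clear $\omega$
from $\Sigma$ gives \textit{i)}.

For \textit{ii)} we compute $N$ and $B$ when $d=1$. Call a rooted tree
\textit{regular} if $g$ is finite and nonzero at every vertex. A vertex is
closed exactly when it has a child with $g=\infty$. So the pieces that are not
bricks are the trees all of whose branches are regular. Such a piece is either
regular, with $Z=0$, or has $g=\infty$ at the root, with $Z=1$.

The pieces of the second kind are exactly the rooted prime trees. Indeed, put
$\phi=1$ at the root and $\phi_x=g_x\phi_{x'}$ for a vertex $x$ with parent
$x'$, where $g_x$ is the value of $g$ at $x$. By Lemma \ref{cut}, $\phi$ is a
nowhere vanishing eigenvector. Conversely, if $\phi$ is such an eigenvector,
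induction from the leaves gives $g_x=\phi_x/\phi_{x'}$, and then $g=\infty$ at
the root.

Let $\theta$ be the exponential generating function of the pieces that are not
bricks. The regular trees are counted by $\theta-R$, so
$\theta=ye^{\theta-R}$. The branches of a brick are regular or prime, with at
least one prime, and $Z$ is the number of prime branches minus one. Therefore
\begin{equation}\label{eq:BN}
B=\theta\,\frac{e^{uR}-1}{u},\qquad N=\theta+(u-1)R+B.
\end{equation}
Now \textit{ii)} is the identity $N(y,u)=W(ye^{-B},u)$ of Lemma \ref{cut}.
\end{proof}

\begin{rem}
Letting $u\to\infty$ in Lemma \ref{support} gives
$Z_\lambda(T)\leq\max c(X)\leq|T|/\tau$. A smallest tree with eigenvalue
$\lambda$ attains the bound, and either the vertex or the edge has
$Z_\lambda=0$. So $\mathcal K=[0,1/\tau]$ for $d=1$, which justifies Remark
\ref{range}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{joint}]
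For $u\in U$, all series are evaluated at $(y,u)$ with $y=y(u)$. By Lemma
\ref{conv} and the implicit function theorem, $y(u)$ is real analytic on $U$,
that is, locally the restriction of an analytic function. Let $b_v$ be the
value of the term of $B$ with exponent $v=(v_0,\dots,v_d)$. By Lemma
\ref{conv}, the moments of $(b_v)$ are bounded on compact subsets of $U$. Put
$$\Lambda(u)=B-\log y-1,\qquad \kappa_i=\sum_vb_vv_i,\qquad
H_{ij}=\sum_vb_vv_iv_j\quad(0\leq i,j\leq d).$$
Then $\kappa_0=1$. For $i\geq1$ we have $\kappa_i=u_i\beta_i$, where
$\beta_i=\partial_{u_i}B=\partial_{u_i}\Lambda$. Lemma \ref{bricks} shows that
$\beta_i>0$ on $U$.

\smallskip
\textit{Step 1: non-degeneracy.} Let $\iota=2$ if $\lambda_1=0$, and $\iota=1$
otherwise. Let $\Omega$ be the box $|\vartheta_0|\leq\pi/\iota$,
$|\vartheta_i|\leq\pi$ for $1\leq i\leq d$. We claim that
\begin{equation}\label{eq:decay}
\sum_vb_v(1-\cos v\cdot\vartheta)\geq c\sum_{i=0}^d\kappa_i\vartheta_i^2
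\qquad(\vartheta\in\Omega),
\end{equation}
with $c>0$ uniform for $u$ in a compact subset of $U$.

Write $\langle t\rangle$ for the distance from $t$ to $2\pi\mathbb Z$. It is
subadditive, and $1-\cos t\geq2\langle t\rangle^2/\pi^2$. The weight of a fixed
clean brick is bounded below. So, by Lemma \ref{bricks} \textit{ii)}, the left
side of (\ref{eq:decay}) dominates a multiple of $\vartheta_0^2$ if
$\lambda_1\neq0$. If $\lambda_1=0$, it dominates a multiple of
$\langle2\vartheta_0\rangle^2+\langle\vartheta_0+\vartheta_1\rangle^2$, hence
of $\vartheta_0^2+\vartheta_1^2$. For $i\in I$, the brick of Lemma
\ref{bricks} \textit{i)} has weight comparable to $\kappa_i$. For this brick,
$v\cdot\vartheta-\vartheta_i$ is a fixed integer combination of the angles
already controlled. This proves (\ref{eq:decay}).

For $i\geq1$, the function $H_{ij}$ is divisible by $u_i$, and by $u_iu_j$ if
$j\neq0,i$. Moreover $H_{ii}=\kappa_i+O(u_i^2)$. Hence
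$\widetilde H_{ij}=H_{ij}/\sqrt{\kappa_i\kappa_j}$ extends continuously to $U$,
and its $i$-th row is that of the identity matrix when $u_i=0$. By
(\ref{eq:decay}), $\widetilde H$ is positive definite on $U$. Its determinant
$\Delta=\det(H_{ij}/\kappa_i)$ is positive and real analytic on $U$.

\smallskip
\textit{Step 2: choice of $u$.} Write $\kappa(u)=(\kappa_1,\dots,\kappa_d)$.
Consider the face of $U$ on which $u_i=0$ exactly for $i\in I'$, and use the
coordinates $s_i=\log u_i$, $i\notin I'$. On this face, the gradient of
$\Lambda$ is $(\kappa_i)_{i\notin I'}$. Its Hessian is the Schur complement
$(H_{ij}-H_{i0}H_{0j}/H_{00})_{i,j\notin I'}$, which is positive definite. As
$\kappa(u)$ and $u$ have the same zero coordinates, $\kappa$ is injective on
$U$.

The Jacobian matrix of $\kappa$ with respect to $u$ is invertible everywhere on
$U$. Indeed, its row $i\in I'$ has the single nonzero entry $\beta_i$, on the
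diagonal, and the remaining block is the Hessian with rescaled columns. So the
image of $(0,\infty)^d$ is open. It lies in the closure of $\mathcal K$,
because $\kappa(u)$ is the average of the vectors $(v_1,\dots,v_d)/v_0$ with
weights $b_vv_0$. The convex set $\mathcal K$ therefore has non-empty interior.

Let $\mu\in\mathcal D$, and let $I'\subset I$ be the set of its zero
coordinates. Work in the subspace where these coordinates vanish. There, $\mu$
is an interior point of the convex hull of those $Z(T)/|T|$ that lie in the
subspace. By Lemma \ref{bricks} \textit{iii)}, finitely many bricks suffice for
this. For each of them, $y\,\partial_yB=1$ gives
$y^{|T|}u^{Z(T)}\leq(|T|-1)!$, so
$$\Lambda\geq-\log y-1\geq s\cdot Z(T)/|T|-O(1)$$
on the face $I'$. Thus $\Lambda-s\cdot\mu$ tends to infinity with $|s|$, and
$\kappa(u)=\mu$ at its minimum. (If $\mu=0$, take $u=0$.) Since $\kappa_i$ has
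the sign of $u_i$, the local analytic inverse of $\kappa$ sends nearby points
of $U$ into $U$. So $u=\kappa^{-1}(\mu)$ is real analytic on $\mathcal D$. With
this $u$, we define
\begin{equation}\label{eq:CPsi}
C(\mu)=\frac{\iota A}{\sqrt\Delta},\qquad
\Psi(\mu)=\Lambda+\sum_{i=1}^d\mu_i(\log\beta_i-1).
\end{equation}
Both are real analytic, and $C>0$ because $A\geq y\,\partial_yB=1$.

\smallskip
\textit{Step 3: the integral.} Take $u=\kappa^{-1}(k/n)$, which stays in a
compact subset of $U$, and put $k_0=n$. Then $k_i=n\kappa_i$ for
$0\leq i\leq d$. By (\ref{eq:lag}) and Cauchy's formula,
$$\Prob_n(Z=k)=\frac{n!}{n^n}\,\frac{e^{nB}}{y^nu^k}\;\iota\,Y,\qquad
Y=\int_\Omega A_\vartheta\,e^{\psi(\vartheta)}
\frac{d\vartheta}{(2\pi)^{d+1}},$$
where
$A_\vartheta=A(ye^{\ii\vartheta_0},u_1e^{\ii\vartheta_1},\dots,
u_de^{\ii\vartheta_d})$ and
$$\psi(\vartheta)=n\sum_vb_v
\big(e^{\ii v\cdot\vartheta}-1-\ii\,v\cdot\vartheta\big).$$
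The formula is also valid when some $k_i=0$, since then $u_i=0$. When
$\iota=2$, we used the parity conditions: they make the integrand invariant
under adding $\pi$ to both $\vartheta_0$ and $\vartheta_1$. We claim that,
uniformly,
\begin{equation}\label{eq:Y}
Y\sim\frac{A}{\sqrt\Delta}\prod_{i=0}^d\frac{k_i^{k_i}e^{-k_i}}{k_i!}.
\end{equation}

It suffices to prove this along sequences for which $u$ converges and each
$k_i$ is either constant or tends to infinity. Call the index $i$
\textit{small} in the first case and \textit{large} in the second. For small
$i$, we have $u_i=O(1/n)$. For large $i$, substitute
$\vartheta_i=t_i/\sqrt{k_i}$. Split the sum defining $\psi$ according to the
total of the small coordinates of $v$.
\begin{itemize}
\item The terms with total at least $2$ contribute $O(1/n)$.
\item The terms with total $1$, carried by the index $i$, satisfy
$n\sum b_v\to k_i$ and $n\sum b_v|v|=O(1)$. They contribute
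$k_i(e^{\ii\vartheta_i}-1-\ii\vartheta_i)+o(1)$.
\item The terms with total $0$ contribute
$-\frac12\sum\widetilde H_{ij}t_it_j+o(1)$, the sum running over large indices.
This follows from Taylor's formula, since $n\sum_vb_vv_i^3=O(k_i)$ and the
other terms contribute $O(1)$ to $nH_{ij}$.
\end{itemize}
Moreover $A_\vartheta$ is bounded and $A_\vartheta-A\to0$. By
(\ref{eq:decay}), $|e^\psi|\leq\exp(-c\sum t_i^2)$, so dominated convergence
applies. Each small index gives the factor $k_i^{k_i}e^{-k_i}/k_i!$. The large
indices give $\prod(2\pi k_i)^{-1/2}$, divided by the square root of the
corresponding principal minor of $\widetilde H$. That minor is $\Delta+o(1)$,
because $u_i\to0$ for small $i$. Stirling's formula now gives (\ref{eq:Y}).

Substituting (\ref{eq:Y}) and $k_i=nu_i\beta_i$ yields the formula of the
theorem. If $k/n$ stays in a compact subset of the interior of $\mathcal K$,
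all $\kappa_i$ are bounded below. The phase $\psi/n$ is then analytic and
uniformly non-degenerate, and (\ref{eq:decay}) makes the contribution away from
$0$ exponentially small. Laplace's method applies. The terms of relative order
$n^{-1/2}$ are odd and integrate to zero, so the relative error is $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fixed}]
The set $\mathcal K$ contains $0$, from the single vertex. By Lemma
\ref{bricks} \textit{i)}, it contains a positive multiple of each basis vector.
So $0\in\mathcal D$, and we apply Theorem \ref{joint} with
$n\Psi(k/n)=n\Psi(0)+k\cdot\nabla\Psi(0)+o(1)$. Here
$\log\gamma=\Psi(0)=\Lambda(0)$. This is negative, because $\Lambda$ increases
strictly in each variable and $\Lambda(1,\dots,1)=0$ by Lemma \ref{conv}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{moments}]
Take $d=1$, and put $t=N(y,1)$. By (\ref{eq:BN}), $t=\theta e^R$. As $y$ goes
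from $0$ to $y(1)$, this function increases from $0$ to $1$ with positive
derivative. By Lemma \ref{conv}, $\theta$ and $R$ converge beyond $y(1)$. So
$a(t)=R(y)$ is analytic on $[0,1]$. From $\theta=te^{-a}$ and
$y=te^{-\theta}$ we get the equation for $a(t)$.

Differentiating $\theta=ye^{\theta-R}$ gives
$(1-\theta)y\theta'=\theta(1-yR')$. Since $\theta<1$, we have $yR'<1$ for
$0<y\leq y(1)$. The derivative of $a\mapsto R(\exp(-e^{-a}))$ is
$yR'(y)e^{-a}$ at $y=\exp(-e^{-a})$, so it is less than $1$ on $[0,a_*]$. Hence
this map has no fixed point in $[0,a_*)$.

Let $u=e^s$ with $s$ complex and small. Evaluate (\ref{eq:lag}) by Cauchy's
formula on the circle through the saddle point $y(u)$, continued analytically.
By Lemma \ref{bricks} \textit{ii)}, the sizes of the bricks have greatest
common divisor $1$. So for $s=0$, the real part of $B$ has a unique maximum on
the circle, at $y(1)$, and this maximum is non-degenerate. By continuity, the
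quadratic decay away from the saddle point persists for small $s$. The saddle
point method for large powers \cite[Section VIII.8]{FS} and Stirling's formula
give, uniformly for small $s$, a full expansion with analytic coefficients:
$$\E_n(e^{sZ_\lambda})\sim e^{n\Lambda}
\Big(C_0(s)+\frac{C_1(s)}n+\cdots\Big),\qquad
C_0=\frac{\partial_tN}{\sqrt{\partial_t^2(B-\log y)}}.$$
Here $C_0$ is evaluated at the saddle point, where it does not depend on the
choice of the local coordinate $t$. Taking logarithms and using Cauchy's
estimates in $s$ gives the expansions of the cumulants.

It remains to compute. By (\ref{eq:BN}),
\begin{align*}
B-\log y&=t-\log t+s\,G(t)+\tfrac12s^2\big(t\,a(t)^2-G(t)\big)+O(s^3),\\
N&=t+s\,\big(G(t)+a(t)\big)+O(s^2).
\end{align*}
The saddle point is at $t=1-sG'(1)+O(s^2)$. Hence
\begin{align*}
\Lambda&=s\,G(1)+\tfrac12s^2\big(a_*^2-G(1)-G'(1)^2\big)+O(s^3),\\
C_0&=1+s\,\big(a'(1)-\tfrac12G''(1)\big)+O(s^2).
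\end{align*}
These give the mean and the variance. The first two derivatives of $\Lambda$ in
$s$ were shown to be positive in the proof of Theorem \ref{joint}.
\end{proof}

\appendix

\section{Examples of direct counting.}\label{app}

In Theorem \ref{exact} \textit{i)}, the terms with $j=1$ and a fixed $m<n$ sum
to zero, by the binomial theorem. We omit them below.

\begin{exam}
Let $\lambda=0$ and $n=3$. The term with $m=j=3$ vanishes. The two terms with
$m=j=2$ are $3(u-1)/u$ and $3/u$. So $z_3(u)=3+3(u-1)=3u$. This agrees with the
three labeled paths, whose kernels have dimension one.
\end{exam}

\begin{exam}
Let $\lambda=1$ and $n=6$. Two prime trees have at most six vertices: the edge,
and the double star formed by two adjacent vertices carrying two leaves each.
The latter has $90$ labelings, so $R=y^2+\frac34y^6+\cdots$, $f_{4,2}=12$ and
$f_{6,1}=540$. The term with $m=6$, $j=1$ equals $90$, and the one with $m=6$,
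$j=3$ vanishes. The terms with $m=4$, $j=2$ add up to
$$180\,u^{-2}\big[(4u-12)+2(u-6)(u-2)+12(u-1)\big]=360.$$
So $z_6(u)=1296+450(u-1)$. Directly, two trees on six vertices have the
eigenvalue $1$, and it is simple in both. They are the double star and the tree
with three legs of lengths $2,2,1$, which has $360$ labelings.
\end{exam}

\begin{exam}
Truncating $R$ lowers $a_*$, and so gives a lower bound for the height of the
peak. For $\lambda=1$, the two terms above give $a\approx0.2000$ and
$a-1+e^{-a}\approx0.0187$. The simulations of \cite{G} give about $0.0194$ for
the height of this peak.
\end{exam}

\end{document}
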